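\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{re}

\title{An elementary proof of the mixed type\\ majorization bounds for Ritz values}
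\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A short proof is given of the two mixed type submajorization bounds for Ritz values that were conjectured by Zhu and Knyazev and proved by Massey, Stojanoff and Z\'arate. The bounds concern a self-adjoint matrix and two subspaces of equal dimension whose principal angles are smaller than $\pi/2$. In suitable orthonormal bases the difference of the two Rayleigh quotients is diagonal, and its entries can be estimated one at a time by the scalar inequality $|\operatorname{Re}z|\le|z|$. Two standard majorization facts then give both bounds together.
\end{abstract}

\section{Introduction}

The Ritz values of a self-adjoint $d\times d$ matrix $A$ on a subspace $\cX\subset\C^d$ are the eigenvalues of the Rayleigh quotient $\rho(X)=X^*AX$, where $X$ is an isometry with range $\cX$. A basic question about the Rayleigh--Ritz method is how far they move when $\cX$ is replaced by a subspace $\cY$ of the same dimension. In other words, one wants to estimate the vector
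\[
|\la(\rho(X))-\la(\rho(Y))|,
\]
where $Y$ is an isometry with range $\cY$ and the eigenvalues are listed in non-increasing order.

An estimate is of \emph{mixed type} if it involves both the principal angles between the subspaces and the residuals $R_X=AX-X\rho(X)$ and $R_Y=AY-Y\rho(Y)$. Zhu, Argentati and Knyazev \cite{ZAK} found such estimates for one dimensional subspaces. Zhu and Knyazev \cite[Conjecture 2.1]{ZK} proposed two extensions to subspaces of any dimension with all principal angles smaller than $\pi/2$, one with cosines and one with tangents, and they proved weaker forms of both. The conjecture was settled by Massey, Stojanoff and Z\'arate \cite[Theorem 3.3]{MSZ}. Their proof, the only earlier one that we know of, passes through a chain of singular value inequalities whose central link is a matrix arithmetic--geometric mean inequality.

In this note we prove the same theorem without that chain. We choose $X$ and $Y$ so that $X^*Y$ is positive definite and, at the same time, $\rho(X)-\rho(Y)$ is diagonal. After this choice only diagonal entries matter, and the central estimate is an inequality between numbers. The other ingredients are Lidskii's inequality, which is a special case of the theorem itself, and a standard comparison between diagonal entries and singular values.

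Section \ref{sec:prelim} fixes the notation and states these two facts. Section \ref{sec:main} contains the proof, followed by an account of what it takes from earlier work. The Appendix (Section \ref{sec:app}) gives a one-paragraph proof of each of the two facts, so that nothing is assumed beyond the singular value decomposition (SVD), the spectral theorem and the monotonicity of eigenvalues.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation and terminology.}
The complex $n\times k$ matrices form the space $\cM_{n,k}$, and $\cH(k)$ is the set of self-adjoint elements of $\cM_{k,k}$. We put $\I_k=\{1,\dots,k\}$. For $C\in\cH(k)$, the vector $\la(C)\in\R^k$ lists the eigenvalues of $C$, with multiplicity, in non-increasing order. The singular values of $B\in\cM_{n,k}$ are $s(B)=\la((B^*B)^{1/2})\in\R^k$, and the diagonal of $G\in\cM_{k,k}$ is $\dg(G)=(G_{ii})_{i\in\I_k}$. The orthogonal projection onto a subspace $\cX$ is $P_\cX$. Products, quotients, functions and inequalities of vectors are taken entry by entry.

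\begin{definition}
A vector $x\in\R^k$ is \emph{submajorized} by $y\in\R^k$, written $x\prec_w y$, if for each $j\in\I_k$ the sum of the $j$ largest entries of $x$ is at most the sum of the $j$ largest entries of $y$.
\end{definition}

This relation is transitive, and $x\le y$ implies $x\prec_w y$. For non-increasing $y$ it says that $\sum_{i\in J}x_i\le\sum_{i=1}^{|J|}y_i$ for every nonempty $J\subset\I_k$. In particular, two submajorizations with non-increasing right-hand sides can be added.

The next two lemmas are standard (see \cite{Bhatia,HJ}), and both are proved in Section \ref{sec:app}.

\begin{lemma}[Lidskii's inequality]\label{lem:lidskii}
If $C,D\in\cH(k)$, then $|\la(C)-\la(D)|\prec_w s(C-D)$.
\end{lemma}

\begin{lemma}\label{lem:diag}
If $E,F\in\cM_{n,k}$ with $n\ge k$, and $G\in\cM_{k,k}$, then
\[
|\dg(E^*F)|\,|\dg(G)|\prec_w s(E)\,s(F)\,s(G).
\]
\end{lemma}

Lemma \ref{lem:diag} merely combines Fan's inequality $|\dg(G)|\prec_w s(G)$ and Horn's inequality $s(E^*F)\prec_w s(E)\,s(F)$ with the rule for multiplying submajorizations.

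\medskip
\noindent\textbf{Principal angles between subspaces.}
Let $X,Y\in\cM_{d,k}$ be isometries (that is, $X^*X=Y^*Y=I$) with ranges $\cX$ and $\cY$. The principal angles $\pi/2\ge\Theta_1\ge\dots\ge\Theta_k\ge0$ between $\cX$ and $\cY$ are the angles whose cosines are the singular values of $X^*Y$. We write $\Theta(\cX,\cY)=(\Theta_i)_{i\in\I_k}$. Thus $\Theta_1<\pi/2$ exactly when $X^*Y$ is invertible, and then $s((X^*Y)^{-1})=1/\cos\Theta(\cX,\cY)$.

\section{Main results}\label{sec:main}

We first prove the bounds and then compare the argument with earlier ones.

\begin{setting}\label{setting}
We fix the following data.
\begin{enumerate}
\item Two $k$-dimensional subspaces $\cX,\cY\subset\C^d$, with principal angles $\Theta=\Theta(\cX,\cY)$, and isometries $X,Y\in\cM_{d,k}$ with these ranges.
\item A matrix $A\in\cH(d)$, with Rayleigh quotients $\rho(X)=X^*AX$, $\rho(Y)=Y^*AY$ and residuals $R_X=AX-X\rho(X)$, $R_Y=AY-Y\rho(Y)$. Note that $X^*R_X=Y^*R_Y=0$.
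\end{enumerate}
\end{setting}

\subsection{Mixed type bounds from diagonal entries}

The central estimate is the following.

\begin{proposition}\label{prop:key}
Let $C,D,T\in\cH(k)$, with $T$ positive definite and $C-D$ diagonal. Then
\[
|\la(C)-\la(D)|\prec_w|\dg(CT-TD)|\,\dg(T^{-1}).
\]
\end{proposition}

\begin{proof}
Let $h=\dg(C-D)$. In the identity
\[
(CT-TD)_{ii}=h_i\,T_{ii}+(DT-TD)_{ii}
\]
the first summand is real. The second is purely imaginary, because $DT-TD$ is skew-adjoint. Moreover $1=(T^{1/2}T^{-1/2})_{ii}^2\le T_{ii}\,(T^{-1})_{ii}$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:scalar}
|h_i|\le\frac{|(CT-TD)_{ii}|}{T_{ii}}\le|(CT-TD)_{ii}|\,(T^{-1})_{ii}\qquad\text{for } i\in\I_k .
\end{equation}
Finally, $|\la(C)-\la(D)|\prec_w|h|$ by Lemma \ref{lem:lidskii}.
\end{proof}

We can now prove \cite[Theorem 3.3]{MSZ}, that is, \cite[Conjecture 2.1]{ZK}.

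\begin{theorem}\label{thm:main}
In Setting \ref{setting}, assume that $\Theta_1<\pi/2$. Then
\begin{align}
|\la(\rho(X))-\la(\rho(Y))|&\prec_w\frac{s(P_\cY R_X)+s(P_\cX R_Y)}{\cos\Theta},\label{eq:cos}\\[2pt]
|\la(\rho(X))-\la(\rho(Y))|&\prec_w\big[s(P_{\cX+\cY}R_X)+s(P_{\cX+\cY}R_Y)\big]\tan\Theta.\label{eq:tan}
\end{align}
\end{theorem}

\begin{proof}
For a unitary $U$ we have $\rho(XU)=U^*\rho(X)U$ and $R_{XU}=R_XU$. So the statement is unchanged when $X$ and $Y$ are multiplied on the right by unitaries. By the SVD we may therefore assume that $T=X^*Y$ is positive definite. Multiplying $X$ and $Y$ by the \emph{same} unitary keeps $T$ positive definite, so we may also assume that $\rho(X)-\rho(Y)$ is diagonal. By the definition of the residuals,
\begin{equation}\label{eq:identity}
\rho(X)\,T-T\rho(Y)=X^*R_Y-(Y^*R_X)^*,
\end{equation}
and Proposition \ref{prop:key} gives
\begin{equation}\label{eq:both}
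|\la(\rho(X))-\la(\rho(Y))|\prec_w|\dg(Y^*R_X)|\,\dg(T^{-1})+|\dg(X^*R_Y)|\,\dg(T^{-1}).
\end{equation}

The matrix $E=Y-XT$ has its columns in $\cX+\cY$, and $E^*E=I-T^2$, so that $s(E)=\sin\Theta$. Since $X^*R_X=0$, we have the two factorizations
\begin{equation}\label{eq:factor}
Y^*R_X=Y^*(P_\cY R_X)=E^*(P_{\cX+\cY}R_X).
\end{equation}
Apply Lemma \ref{lem:diag} to each of them, with $G=T^{-1}$ and $s(G)=1/\cos\Theta$. It shows that the first summand on the right of \eqref{eq:both} is submajorized by each of the non-increasing vectors
\[
\frac{s(P_\cY R_X)}{\cos\Theta}\qquad\text{and}\qquad s(P_{\cX+\cY}R_X)\tan\Theta .
\]
Since $Y^*X=T$ as well, the same holds for the second summand with the roles of the two subspaces exchanged. Adding these relations gives \eqref{eq:cos} and \eqref{eq:tan}.
\end{proof}

\begin{corollary}
In Setting \ref{setting}, assume that $\Theta_1<\pi/2$ and that $\cX$ is $A$-invariant. Then $|\la(\rho(X))-\la(\rho(Y))|$ is submajorized by $s(P_\cX R_Y)/\cos\Theta$ and by $s(P_{\cX+\cY}R_Y)\tan\Theta$.
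\end{corollary}

\begin{proof}
Invariance means that $R_X=0$ in Theorem \ref{thm:main}.
\end{proof}

\subsection{Comparison with earlier proofs}

The proof in \cite{MSZ} rests on an abstract inequality, \cite[Theorem 3.2]{MSZ}. We did not need it, but it also follows from Proposition \ref{prop:key}.

\begin{corollary}\label{cor:abstract}
If $C,D\in\cH(k)$ and $T\in\cM_{k,k}$ is invertible, then
\[
|\la(C)-\la(D)|\prec_w s(T^{-1})\,s(CT-TD).
\]
\end{corollary}

\begin{proof}
Neither side changes when $(C,D,T)$ is replaced by $(U^*CU,V^*DV,U^*TV)$ with $U,V$ unitary. As before, we first make $T$ positive definite and then, taking $U=V$, make $C-D$ diagonal. Now use Proposition \ref{prop:key}, followed by Lemma \ref{lem:diag} with $E=I$, $F=CT-TD$ and $G=T^{-1}$.
\end{proof}

The next example shows that any proof of Theorem \ref{thm:main} must either use Lidskii's inequality or prove it again.

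\begin{example}
Given $C,D\in\cH(k)$, take $d=2k$ and
\[
A=\begin{pmatrix}C&0\\0&2D-C\end{pmatrix},\qquad
X=\begin{pmatrix}I\\0\end{pmatrix},\qquad
Y=\frac1{\sqrt2}\begin{pmatrix}I\\I\end{pmatrix}.
\]
All principal angles equal $\pi/4$, the sum $\cX+\cY$ is $\C^{2k}$, and
\[
\rho(X)=C,\qquad\rho(Y)=D,\qquad R_X=0,\qquad R_Y=\frac1{\sqrt2}\begin{pmatrix}C-D\\D-C\end{pmatrix}.
\]
The right-hand sides of \eqref{eq:cos} and \eqref{eq:tan} both equal $s(C-D)$, so each bound reduces to Lemma \ref{lem:lidskii}.
\end{example}

\begin{remark}[What is simplified]
Let $T$ be positive definite, let $H=C-D$, and write $\re(M)=(M+M^*)/2$. In \cite[Section 4]{MSZ}, Corollary \ref{cor:abstract} is deduced from Lidskii's inequality and the relations
\begin{gather*}
s(H)\prec_w s(T^{-1})\,s(T^{1/2}HT^{1/2}),\\
s(T^{1/2}HT^{1/2})\prec_w s(\re(HT))=s(\re(CT-TD))\prec_w s(CT-TD).
\end{gather*}
The first line uses Horn's inequality twice. The second begins with the matrix arithmetic--geometric mean inequality, obtained from the quoted theorem that $s(KL)\prec_w s(\re(LK))$ whenever $KL$ is self-adjoint. Then \eqref{eq:cos} follows by the triangle inequality for singular values, and \eqref{eq:tan} is derived from \eqref{eq:cos} by quoting \cite[Lemma 4.1]{ZK}.

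In the present proof the scalar estimate \eqref{eq:scalar} takes the place of this chain, and the arithmetic--geometric mean inequality is not used. Both bounds are read off from the single relation \eqref{eq:both}. The tool for this, Lemma \ref{lem:diag}, is no deeper than Horn's inequality, which \cite{MSZ} also needs.
\end{remark}

\begin{remark}[Sources of the ideas]
The identity \eqref{eq:identity} and the factorizations \eqref{eq:factor} come from the proofs of Theorem 4.1 and Lemma 4.1 in \cite{ZK}. The reduction to a positive definite $T$, the removal of the skew-adjoint term $DT-TD$ and the use of Lidskii's inequality are shared with \cite{MSZ}. They belong to a line of work that includes the theorem of Bhatia, Davis and Kittaneh \cite{BDK}, which gives Corollary \ref{cor:abstract} with the number $s_1(T^{-1})$ in place of the vector $s(T^{-1})$. Bases with $X^*Y$ positive definite correspond to the direct rotation of Davis and Kahan \cite{DK}, which is applied to a priori bounds for Ritz values in \cite{MSZ2}.

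Testing on the eigenvectors of a difference of self-adjoint matrices is also an old device. It is familiar from the inequality of Powers and St{\o}rmer \cite[Lemma 4.1]{PS}; compare the lower bound for anticommutators of van Hemmen and Ando \cite[Lemma 3.1]{vHA}. What we add is the observation that this device, combined with $1/T_{ii}\le(T^{-1})_{ii}$, keeps track of all the principal angles and so gives the full conjecture.
\end{remark}

\section{Appendix}\label{sec:app}

For completeness we prove the two standard lemmas of Section \ref{sec:prelim}; neither method is new. The first proof is a variant of the splitting argument of Li and Mathias \cite{LM}. It uses Weyl's monotonicity principle: if $K,L\in\cH(k)$ and $K\le L$, meaning that $L-K$ is positive semidefinite, then $\la(K)\le\la(L)$.

\begin{proof}[Proof of Lemma \ref{lem:lidskii}]
Fix $J\subset\I_k$ with $j\ge1$ elements and put $t=s_j(C-D)$. Let $M$ and $N$ be the positive parts of $C-D-tI$ and $D-C-tI$, so that
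\[
C\le D+M+tI,\qquad D\le C+N+tI,\qquad \tr M+\tr N=\sum_{i=1}^j\big(s_i(C-D)-t\big).
\]
By monotonicity,
\[
|\la_i(C)-\la_i(D)|\le t+\big[\la_i(D+M)-\la_i(D)\big]+\big[\la_i(C+N)-\la_i(C)\big],
\]
and both brackets are non-negative. Their sums over all $i\in\I_k$ are $\tr M$ and $\tr N$. Therefore
\[
\sum_{i\in J}|\la_i(C)-\la_i(D)|\le jt+\tr M+\tr N=\sum_{i=1}^j s_i(C-D).\qedhere
\]
\end{proof}

The second proof is the usual reduction to partial isometries, known from von Neumann's trace inequality and from inequalities for Hadamard products (compare \cite{Gri,HJ,Leka}).

\begin{proof}[Proof of Lemma \ref{lem:diag}]
For $J\subset\I_k$ with $j\ge1$ elements, we must show that
\begin{equation}\label{eq:goal}
\sum_{i\in J}|(E^*F)_{ii}|\,|G_{ii}|\le\sum_{i=1}^j s_i(E)\,s_i(F)\,s_i(G).
\end{equation}
Take an SVD $E=\sum_{i=1}^k s_i(E)\,u_iv_i^*$. Put $E_p=\sum_{i=1}^p u_iv_i^*$ and $a_p=s_p(E)-s_{p+1}(E)\ge0$, where $s_{k+1}(E)=0$. Then $E=\sum_p a_pE_p$ and $s(E)=\sum_p a_p\,s(E_p)$. The left side of \eqref{eq:goal} is a seminorm in $E$ and the right side is linear in $s(E)$, so it suffices to treat $E=E_p$. The same reduction applies to $F$ and $G$. We may thus assume that $E,F,G$ are partial isometries, of ranks $p,q,r$, and then the right side equals $\min\{j,p,q,r\}$.

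Every contraction $K\in\cM_{k,k}$ satisfies $|K_{ii}|\le1$ and $\sum_i|K_{ii}|\le\rk K$. Indeed, the sum equals $\tr(WK)$ for a diagonal unitary $W$, and $WK$ has at most $\rk K$ nonzero eigenvalues, each of modulus at most $1$. Applying this to $E^*F$ and to $G$, we see that the left side of \eqref{eq:goal} is at most $j$, at most $\rk(E^*F)\le\min\{p,q\}$, and at most $r$.
\end{proof}

\end{document}
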